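# Global existence of balanced realizations for control-affine systems with nondegenerate energy shells

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input-normal/output-diagonal realization underlying nonlinear balanced truncation is known to exist near the equilibrium. We determine when it exists on a prescribed sublevel set of the controllability energy, which may be the whole state space. We assume smooth positive definite energy functions, distinct nonzero Hankel singular values, and compact regular level sets (shells) of the controllability energy. If the observability energy is a Morse function on each shell, there are exactly two obstructions, and both occur. One is a resonance between singular value functions. The other is a topological obstruction that is absent for odd systems. Because of resonance, the standard two-dimensional benchmark has the realization on the disc of radius $(3/5)^{1/4}$ and on no larger disc. We remove the resonance obstruction by letting the diagonal entries depend also on the total controllability energy. For truncation to order $r$, nondegeneracy is then needed only above a regular level that separates the retained states from the others. Under that hypothesis we give necessary and sufficient conditions for global truncation coordinates, and we show that odd systems always satisfy them.

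## 1. Introduction

A nonlinear reduced-order model (ROM) is needed when signals are too large for the linearization to be trusted. A theory of nonlinear model reduction should therefore say how far from the equilibrium its constructions reach.

Balanced truncation was developed for linear systems by Moore [1] and extended to nonlinear systems by Scherpen [2], who replaced the Gramians by controllability and observability energy functions. Gray and Scherpen [3] showed that the resulting singular value functions are not unique. Fujimoto and Scherpen [4,5] then introduced the axis singular value functions, which record the critical values of one energy on the level sets of the other. They proved that a single change of coordinates turns both energies into sums of functions of one variable. This is the input-normal/output-diagonal realization.

Taylor series methods for this realization were proposed by Fujimoto and Tsubakino [6] and by Krener [7]. Scalable algorithms now exist for the energy functions [8], for the transformation [9], and for the ROM [10]. In particular, Corbin, Sarkar, Scherpen and Kramer [9] proved that the equations for the transformation are solvable at every degree if the Hankel singular values are distinct and nonzero. In singularity theory, Thom [11] classified generic pairs of holomorphic Morse germs by their restrictions to the curves of tangency.

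All of these results are local. A single Lyapunov function can be normalized globally [12], but to our knowledge no corresponding theorem is available for the pair of energies. Consequently, when a polynomial balancing transformation fails at large amplitude, one cannot tell whether the approximation is at fault or the realization has ceased to exist.

This paper answers the existence question under a standing regularity assumption (Assumption A) and a nondegeneracy condition (M), which says that the critical points defining the singular value functions do not bifurcate. Under these hypotheses we prove the following.

1. The input-normal/output-diagonal realization exists on a given energy ball if and only if a nonresonance condition and a topological condition hold (Theorem 3). Nonresonance is restrictive: it confines each singular value function between the neighboring Hankel singular values of the linearization.
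2. A more flexible *shell-diagonal* realization is unaffected by resonance. It exists whenever any coordinates suitable for truncation exist, in the sense of Definition 2, and we characterize when that is (Theorem 4). For order $r$, the conditions concern only the dominant critical points.
3. For odd systems, which include both examples of [9], no further condition is needed for the shell-diagonal realization (Corollary 2).

The tools are classical: rearrangement of critical values [13], handle slides in families of Morse functions [14], and Moser's path method [15].

Section 2 introduces the conditions and Section 3 presents the main results. Section 4 constructs the transformation and gives a sufficient condition in terms of Hessians. Section 5 exhibits each obstruction, and Section 6 concludes.

## 2. Preliminaries

We recall the local theory in Section 2.1 and introduce its global counterparts in Section 2.2. Smooth means $C^\infty$. We write $B_R$ for the open ball of radius $0<R\le\infty$ in $\mathbb R^n$ and $\mathbb S$ for the unit sphere.

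### 2.1. Nonlinear balancing theory

Consider the smooth system

$$\dot x=f(x)+g(x)u,\qquad y=h(x),\tag{1}$$

with $x\in\mathbb R^n$, $n\ge2$, $f(0)=0$ and $h(0)=0$. The controllability energy $\mathcal E_c(x)$ is the least value of $\frac12\int_{-\infty}^0|u|^2dt$ among inputs steering $0$ to $x$. The observability energy $\mathcal E_o(x)$ is $\frac12\int_0^\infty|y|^2dt$ for the free response from $x$. When smooth, they satisfy [2]

$$\nabla\mathcal E_c^\top f+\tfrac12|g^\top\nabla\mathcal E_c|^2=0,\qquad \nabla\mathcal E_o^\top f+\tfrac12|h|^2=0.\tag{2}$$

**Theorem 1** ([5, Thm. 8]). *If the linearization of (1) is asymptotically stable and minimal, with distinct Hankel singular values, then there are a local diffeomorphism $\Phi$ at the origin and smooth positive functions $\sigma_i$ such that*

$$\mathcal E_c(\Phi(z))=\tfrac12|z|^2,\qquad \mathcal E_o(\Phi(z))=\tfrac12\sum_{i=1}^n z_i^2\sigma_i^2(z_i).\tag{3}$$

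The following is assumed throughout.

**Assumption A.** The functions $\mathcal E_c,\mathcal E_o$ are smooth on an open set $\Omega\ni0$, vanish at $0$, and are positive elsewhere. Their Hessians at $0$ are positive definite, and $(\nabla^2\mathcal E_c(0))^{-1}\nabla^2\mathcal E_o(0)$ has simple eigenvalues $\sigma_1^2(0)>\dots>\sigma_n^2(0)$. The map $\mathcal E_c:\Omega\to[0,R^2/2)$ is proper and has no critical point other than $0$.

We say that *the form (3) exists on $B_R$* if it holds for a diffeomorphism $\Phi:B_R\to\Omega$. The last part of Assumption A is necessary for this.

**Remark 1.** Theorem 1 applies to every pair satisfying Assumption A. Indeed, the Morse lemma lets us take $\mathcal E_c=\frac12|x|^2$ locally and write $2x^\top\nabla\mathcal E_o=|h|^2$ with $h$ a local diffeomorphism. The pair then consists of the energies of

$$\dot x=-x+\sqrt2\,u,\qquad y=h(x).\tag{4}$$

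### 2.2. Energy shells: definitions and notation

Put $\rho=\sqrt{2\mathcal E_c}$. We call the level sets $S_\rho$ *shells* and $w=\mathcal E_o/\mathcal E_c$ the *gain*. Critical points and gradient trajectories of $w$ always refer to its restriction to a shell.

**Lemma 1.** *There is a diffeomorphism $B_R\to\Omega$ for which the first identity of (3) holds everywhere and the second holds near the origin.*

*Proof.* Let $\Psi$ be the chart of Theorem 1. By properness, $\Psi(\overline B_\varepsilon)=\{\rho\le\varepsilon\}$ for small $\varepsilon$. A partition of unity gives a vector field $Y$ on $\Omega\setminus\{0\}$ with $Y\rho=1$ that equals the image of the unit radial field on $\{\rho\le\varepsilon\}$. By properness, each integral curve meets each shell exactly once. For $\theta\in\mathbb S$, send $\rho\theta$ to the point of $S_\rho$ on the integral curve through $\Psi(\varepsilon\theta)$. ∎

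In these coordinates $w_\rho(\theta):=w(\rho\theta)$ is smooth on $[0,R)\times\mathbb S$. It equals $\sum_i\theta_i^2\sigma_i^2(\rho\theta_i)$ for small $\rho$.

**Definition 1 (Cut).** A *cut of order* $1\le r<n$ is a smooth function $c:[0,R)\to(0,\infty)$ with $\sigma_{r+1}^2(0)<c(0)<\sigma_r^2(0)$. The cut of order $n$ is $c\equiv0$. The *dominant region* is $D=\{x\ne0:w(x)\ge c(\rho(x))\}$.

Our nondegeneracy condition is the following.

> **(M)** Every critical point in $D$ is nondegenerate and satisfies $w>c(\rho)$.

For $r=n$, this says that $\mathcal E_o$ is a Morse function on each shell.

Assume (M). The set of $(\rho,\theta)$ with $dw_\rho(\theta)=0$ and $w_\rho(\theta)\ge c(\rho)$ is closed, hence proper over $[0,R)$. By the implicit function theorem it is a covering of $[0,R)$. Its fiber over $0$ is $\{\pm e_1,\dots,\pm e_r\}$. The critical points in $D$ therefore form exactly $2r$ smooth curves $p_i^\pm(\rho)\in S_\rho$. We call $p_i^+$ and $p_i^-$ *twins*.

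For $i\le r$, the formula

$$\sigma_i^2(\pm\rho)=w(p_i^\pm(\rho))$$

extends the singular value function smoothly to $(-R,R)$. It is independent of coordinates, up to reflection of its argument. We also put

$$\mu_i(s)=\sigma_i^2(s)+s\,\sigma_i(s)\sigma_i'(s).$$

Differentiating $\mathcal E_o=\frac12s^2\sigma_i^2(s)$ along the curve shows that $\mu_i$ is the multiplier in $d\mathcal E_o=\mu_i\,d\mathcal E_c$. This multiplier also appears in [4].

The remaining conditions are as follows.

> **(O)** $\min_\pm\sigma_i(\pm\rho)>\max_\pm\sigma_{i+1}(\pm\rho)$ for $i<r$ and $0\le\rho<R$.
>
> **(H)** There is a Riemannian metric on $\Omega$ such that, whenever a gradient trajectory joins $p_i^+(\ell)$ and $p_i^-(\ell)$, we have $\sigma_i(\rho)\ne\sigma_i(-\rho)$ for all $\rho\in[\ell,R)$.
>
> **(N)** (for $r=n$) $\mu_i(s)\ne\mu_j(t)$ whenever $i\ne j$ and $s^2+t^2<R^2$.

Condition (O) is the ordering used in [4,5], and (N) is the nonresonance condition. A trajectory between twins is called a handle slide, so (H) says that no handle slide is followed by a tie.

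The requirement in (H) is void for $i=1$ and $i=n$, since no trajectory joins two maxima or two minima. It also holds, in any metric, if $\sigma_i(\rho)-\sigma_i(-\rho)$ vanishes identically or nowhere on $(0,R)$.

The next definition isolates the property of (3) that makes truncation work; compare [4].

**Definition 2 (Truncatable chart).** A diffeomorphism $\Phi:B_R\to\Omega$ with $\mathcal E_c\circ\Phi=\frac12|z|^2$ is *truncatable*, for a given cut of order $r$, if

- $w(\Phi(z))>c(|z|)$ at the nonzero points of $B_R\cap(\mathbb R^r\times\{0\})$;
- for every $i$, $\partial_i(\mathcal E_o\circ\Phi)=0$ at the points of $\Phi^{-1}(D)$ with $z_i=0$.

**Lemma 2.** *Assume (M). If a truncatable chart exists, then (O) and (H) hold. In that chart $p_i^\pm(\rho)=\pm\rho e_i$, after permuting and reflecting coordinates.*

*Proof.* The $2r$ points $\pm\rho e_i$, $i\le r$, are critical and lie in $D$, so there are no other critical points in $D$. The two halves of a coordinate axis are twins, because $w$ has the same limit along both as $\rho\to0$.

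Within $D$, the Euclidean gradient on a shell is tangent to each hyperplane $\{z_i=0\}$. A trajectory joining $\pm\rho e_i$ would stay in $\{w>c\}$ and cross this hyperplane, which is impossible. This proves (H).

For $i<r$, the gradient is tangent to the circle of radius $\rho$ in the $(z_i,z_{i+1})$-plane, and it vanishes there only on the axes. Thus $w$ is strictly monotone on each quarter circle. Hence $\sigma_i(\pm\rho)\ne\sigma_{i+1}(\pm\rho)$ for all four choices of signs, and (O) follows by continuity from $\rho=0$. ∎

**Definition 3 (Shell-diagonal function).** A smooth function on $B_R$ is *shell-diagonal* if it has the form

$$\bar{\mathcal E}(z)=\tfrac12\sum_{i=1}^n z_i^2\,\tau_i^2(z_i,|z|),\tag{5}$$

with $\tau_i(s,\rho)$ smooth and positive for $|s|\le\rho<R$. Put $m_i=\tau_i^2+s\tau_i\partial_s\tau_i$. The function is *separated* if

$$m_i(s,\rho)>m_j(t,\rho)\qquad\text{for } i<j,\quad s^2+t^2\le\rho^2.$$

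It is *compatible* with a cut of order $r$ if $\tau_i^2(\pm\rho,\rho)-c(\rho)$ is positive for $i\le r$ and negative for $i>r$.

On a sphere, the second argument of $\tau_i$ is constant. With that argument frozen, the gradient of (5) has components $z_im_i(z_i,\rho)$. Consequently,

$$z\text{ is critical}\iff m_i(z_i,\rho)\text{ is the same for all }i\text{ with }z_i\ne0.\tag{6}$$

The Hessian of $\bar{\mathcal E}$ on the sphere at $\pm\rho e_i$ is

$$\operatorname{diag}\big(m_j(0,\rho)-m_i(\pm\rho,\rho)\big)_{j\ne i}.\tag{7}$$

**Lemma 3.** *(a) If $\bar{\mathcal E}$ is separated and compatible with the cut, then $(\frac12|z|^2,\bar{\mathcal E})$ satisfies Assumption A, (M), (O) and (H). Its singular value functions are $\tau_i(s,|s|)$, and the identity is a truncatable chart.*

*(b) Let $\sigma_1,\dots,\sigma_n$ be smooth positive functions on $(-R,R)$ that satisfy the inequalities in (O) for all $i<n$. Then there is a separated $\bar{\mathcal E}$ with $\tau_i(s,|s|)=\sigma_i(s)$, and with $\tau_i(s,\rho)=\sigma_i(s)$ for small $\rho$.*

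*Proof.* (a) Assumption A is immediate. By (6) and (7), the critical points are the axis points and they are nondegenerate, so compatibility gives (M). The minimum of the gain on a sphere in $\mathbb R^r\times\{0\}$ is likewise attained at an axis point, and therefore exceeds the cut. Away from the origin, $\partial_i\bar{\mathcal E}$ contains the factor $z_i$. Thus the identity is truncatable, and Lemma 2 gives (O) and (H).

(b) We prescribe $m_i$ and recover $\tau_i^2(s,\rho)=\int_0^12\xi\,m_i(\xi s,\rho)\,d\xi$. Separation, positivity of $\tau_i^2$, and the values at $s=\pm\rho$ are convex conditions on $(m_i)$. It suffices to meet them locally in $\rho$ and to use a partition of unity in $\rho$.

For small $\rho$, take $m_i=\mu_i(s)$. Near $\rho_0>0$, write $\sigma_i^2(\pm\rho)=a_i(\rho)\pm b_i(\rho)$ and take

$$m_i(s,\rho)=a_i(\rho)+b_i(\rho)\,\kappa(s/\rho).$$

Here $\kappa$ is smooth and odd, with $\int_0^12\xi\kappa(\xi)\,d\xi=1$ and $|\kappa|\le1+\eta$. A rescaled smoothing of the sign function provides such a $\kappa$ for any $\eta>0$. For small $\eta$ and $\rho$ near $\rho_0$, the ranges of the $m_i$ are positive, disjoint and correctly ordered. ∎

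## 3. Main result: global balancing transformations

Our existence results rest on the following classification, which is proved in Section 4.1.

**Theorem 2.** *Let $(\mathcal E_c,\mathcal E_o)$ on $\Omega$ and $(\bar{\mathcal E}_c,\bar{\mathcal E}_o)$ on $\bar\Omega$ both satisfy Assumption A, (M), (O) and (H), with the same $R$, $r$ and $c$. Suppose that their singular value functions agree on $(-R,R)$ for $i\le r$, and near $0$ for $i>r$. Then there is a diffeomorphism $\Phi:\bar\Omega\to\Omega$ such that*

$$\mathcal E_c\circ\Phi=\bar{\mathcal E}_c,\qquad \Phi(\bar D)=D,\qquad \mathcal E_o\circ\Phi=\bar{\mathcal E}_o\ \text{ on }\bar D.$$

We first apply it to obtain the global version of Theorem 1.

**Theorem 3.** *Let Assumption A hold, and let $\mathcal E_o$ be a Morse function on each shell. Then the input-normal/output-diagonal form (3) exists on $B_R$ if and only if (N) and (H) hold.*

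*Proof.* Suppose that (N) and (H) hold. Take $\tau_i(s,\rho)=\sigma_i(s)$ in (5), so that $m_i=\mu_i$. For $i<j$, the difference $\mu_i(s)-\mu_j(t)$ is positive at $(0,0)$ and has no zero in the disc $s^2+t^2<R^2$. Thus $\bar{\mathcal E}$ is separated. By Lemma 3(a), this model satisfies (M), (O) and (H). Condition (O) involves only the $\sigma_i$, so the original pair satisfies it too. Theorem 2 with $r=n$ gives (3).

Conversely, a chart satisfying (3) is truncatable. By Lemma 2, (H) holds and the functions in (3) are the singular value functions. Suppose that $\mu_i(s)=\mu_j(t)$ with $i\ne j$ and $s^2+t^2<R^2$. Then $(s,t)\ne(0,0)$ by Assumption A. If $st\ne0$, (6) shows that $se_i+te_j$ is a critical point in addition to the $2n$ on the axes. If $st=0$, (7) shows that it is a degenerate critical point. Both contradict (M). ∎

**Remark 2.** The value $\sigma_i^2(s)$ is a weighted mean of $\mu_i$ between $0$ and $s$. Taking $t=0$ in (N) therefore gives

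$$\sigma_i(s)>\sigma_{i+1}(0),\qquad \sigma_{i+1}(s)<\sigma_i(0)\qquad(i<n,\ |s|<R).$$

Under (M), the form (3) is thus lost no later than the amplitude at which a singular value function reaches a neighboring Hankel singular value.

To locate the largest ball, restrict the pair to $\{\rho<R'\}$ for $R'\le R$. Let $R_M$ be the largest $R'$ for which (M) holds with $r=n$. Let $R_*$ be the supremum of those $R'\le R_M$ for which (N) and (H) hold.

**Corollary 1.** *Under Assumption A, the form (3) exists on $B_{R'}$ for every $R'<R_*$. If it exists for some $R'\in(R_*,R]$, then $R_*=R_M$, and its functions satisfy $\mu_i(s)=\mu_j(t)$ for some $i\ne j$ and some $s,t$ with $s^2+t^2=R_M^2$.*

*Proof.* The first assertion is Theorem 3. Suppose the form exists for $R'>R_*$. If $R_*<R_M$, then Theorem 3 gives (N) and (H) beyond $R_*$, a contradiction. So $R_*=R_M$. If there were no resonance on the circle $s^2+t^2=R_M^2$, the form would be separated on a slightly larger ball. Lemma 3(a) would then give (M) beyond $R_M$. ∎

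Thus $R_*$ is the exact radius unless degeneracy and resonance first occur on the same shell. This coincidence can happen, for example in decoupled systems.

The next theorem dispenses with (N) and applies to every order $r$.

**Theorem 4.** *Let Assumption A hold, and let (M) hold for a cut of order $r\le n$. The following are equivalent.*

*(i) Conditions (O) and (H) hold.*

*(ii) There are a separated shell-diagonal function $\bar{\mathcal E}$, compatible with the cut, and a diffeomorphism $\Phi:B_R\to\Omega$ mapping its dominant region $\bar D$ onto $D$, such that*

$$\mathcal E_c(\Phi(z))=\tfrac12|z|^2\ \text{ on }B_R,\qquad \mathcal E_o(\Phi(z))=\tfrac12\sum_{i=1}^nz_i^2\tau_i^2(z_i,|z|)\ \text{ on }\bar D.$$

*(iii) A truncatable chart exists.*

*For $r=n$, both identities in (ii) hold on all of $B_R$.*

*Proof.* Assume (i). For $j>r$, extend the local function $\sigma_j^2$ to $(-R,R)$ by

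$$\chi(|s|)\,\sigma_j^2(s)+\big(1-\chi(|s|)\big)\,\sigma_j^2(0)\,\frac{c(|s|)}{c(0)},$$

where $\chi$ is a cutoff equal to $1$ near $0$. If the support of $\chi$ is small, these extensions are ordered as in (O) and lie below the cut. Lemma 3(b) gives a separated, compatible $\bar{\mathcal E}$. Lemma 3(a) and Theorem 2 then give (ii).

Assume (ii). The cut is a regular level, so $\bar D$ is the closure of its interior in $B_R\setminus\{0\}$. The derivatives of $\mathcal E_o\circ\Phi$ and $\bar{\mathcal E}$ therefore agree on $\bar D$, and Lemma 3(a) gives (iii). Finally, (iii) implies (i) by Lemma 2. ∎

Critical points below the cut may bifurcate arbitrarily in Theorem 4. Moreover, (i) is automatic for odd systems, meaning those with $f,h$ odd and $g$ even, whose energies are even.

**Corollary 2.** *Let Assumption A hold with $\Omega=-\Omega$ and with $\mathcal E_c,\mathcal E_o$ even. For any cut, (M) implies all three statements of Theorem 4. For $r=n$, (M) holds if and only if there are a diffeomorphism $\Phi:B_R\to\Omega$ and smooth even functions $\sigma_1>\dots>\sigma_n>0$ with*

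$$\mathcal E_c(\Phi(z))=\tfrac12|z|^2,\qquad \mathcal E_o(\Phi(z))=\tfrac12\sum_{i=1}^nz_i^2\sigma_i^2(|z|).\tag{8}$$

*Proof.* Assume (M). The map $x\mapsto-x$ permutes the curves $p_i^\pm$, fixes none of them, and preserves the limit of $w$ at the origin. It therefore exchanges twins. Hence each $\sigma_i$ is even, and (H) holds.

For (O), let $\lambda_k(\rho)=\sup_K\min_Kw$, where $K$ ranges over compact symmetric subsets of $S_\rho$ of Krasnoselskii genus at least $k$. The flow of $\nabla\rho/|\nabla\rho|^2$ identifies the shells equivariantly with each other, and radial projection identifies small shells with $\mathbb S$. Thus $\lambda_k$ is continuous. It tends to $\sigma_k^2(0)$ as $\rho\to0$, because $w$ tends uniformly to the Rayleigh quotient of the Hessians.

By the Lusternik–Schnirelmann theorem [16, §8], each $\lambda_k$ is a critical value, and $\lambda_k=\lambda_{k+1}$ forces infinitely many critical points on that level. By (M), the values $\lambda_1,\dots,\lambda_r$ never reach the cut, so they are distinct. They must exhaust the $r$ numbers $\sigma_i^2(\rho)$. These numbers are therefore distinct and keep their order, which proves (O).

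For $r=n$, take $\tau_i(s,\rho)=\sigma_i(\rho)$. The function (5) is smooth because the $\sigma_i$ are even, and it is separated by (O). Lemma 3(a) and Theorem 2 give (8). The converse follows from Lemma 3(a). ∎

To form the ROM, write (1) in a truncatable chart, set $z=(\hat z,0)$ with $\hat z\in\mathbb R^r$, and keep the first $r$ equations:

$$\dot{\hat z}=\hat f(\hat z)+\hat g(\hat z)u,\qquad \hat y=\hat h(\hat z).\tag{9}$$

The local preservation properties of [2,5] now extend to the whole ball.

**Corollary 3.** *Let $\mathcal E_c,\mathcal E_o$ solve (2) on $\Omega$ and satisfy Assumption A and (M), and let $\Phi$ be truncatable.*

*(a) The functions $\hat{\mathcal E}_c=\frac12|\hat z|^2$ and $\hat{\mathcal E}_o=\mathcal E_o(\Phi(\hat z,0))$ solve (2) for the ROM on $|\hat z|<R$. Their singular value functions are $\sigma_1,\dots,\sigma_r$.*

*(b) If $\hat z(0)=0$ and $\|u\|_{L_2}<R$, the solution of (9) exists for all $t\ge0$ and satisfies $|\hat z(t)|\le\|u\|_{L_2}$.*

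*(c) Suppose that $\hat g^\top\hat z$ vanishes identically on no nonzero unforced trajectory. Then the origin is asymptotically stable and attracts the whole ball, and $\hat{\mathcal E}_c,\hat{\mathcal E}_o$ are the energy functions of (9).*

*Proof.* At $(\hat z,0)$, both energies have zero derivative in the discarded directions, so (2) restricts to the ROM. For the same reason, critical points of the reduced gain are critical points of $w$, and they lie in $D$. This proves (a).

Along (9) we then have

$$\tfrac{d}{dt}\hat{\mathcal E}_c=\tfrac12|u|^2-\tfrac12|u-\hat g^\top\hat z|^2,$$

which gives (b). For (c), apply LaSalle's principle forward in time with $u=0$ and backward in time with $u=\hat g^\top\hat z$. In both cases the limit set consists of unforced trajectories with $\hat g^\top\hat z=0$, so it is $\{0\}$. Integrating the displayed identity and the second equation of (2) identifies the energies. ∎

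## 4. Construction of the transformation and verification of the conditions

We prove Theorem 2 in Section 4.1. Section 4.2 gives an explicit inequality that implies (M), (O) and (H).

### 4.1. Existence of the transformation

Linear interpolation between two gains can create critical points. Instead, we join their restrictions to a shell by moving inward to small shells, where they agree, and then outward again. We correct this path so that its critical values stay constant, after which Moser's method applies.

Let $F$ be a smooth function on $\mathbb S$, with gradient $X$ in some metric. Suppose that the critical points in $\{F\ge0\}$ are nondegenerate points $p_i^\pm$, $i\le r$, at which $F>0$. Given *targets* $d_i^\pm>0$, an *adjustment* of $F$ is a smooth function $G=\alpha F+k$ such that

- $\alpha>0$ is constant, $k$ vanishes near $\{F\le0\}$, and $k$ is constant near each $p_i^\pm$;
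- $G(p_i^\pm)=d_i^\pm$;
- $XG>0$ at every other point of $\{F\ge0\}$.

Adjustments form a convex set. An adjustment has the same critical points as $F$ in $\{F\ge0\}$, and they are nondegenerate. It also has the same sign as $F$ everywhere. Otherwise it would have a nonpositive minimum inside $\{F>0\}$, whereas its critical values there are positive.

The next lemma is a variant of Milnor's rearrangement theorem [13, Thm. 4.1], and the proof follows his.

**Lemma 4.** *Suppose that $\min_\pm F(p_i^\pm)>\max_\pm F(p_{i+1}^\pm)$ and $\min_\pm d_i^\pm>\max_\pm d_{i+1}^\pm$ for $i<r$. Suppose also that $d_i^+-d_i^-$ has the same nonzero sign as $F(p_i^+)-F(p_i^-)$ whenever a trajectory joins $p_i^+$ and $p_i^-$. Then an adjustment exists.*

*Proof.* Choose $0=a_r<\dots<a_0$ and $0=b_r<\dots<b_0$ with

$$a_i<F(p_i^\pm)<a_{i-1},\qquad b_i<d_i^\pm<b_{i-1}.$$

Take $\alpha$ so small that the numbers $k_i^\pm=d_i^\pm-\alpha F(p_i^\pm)$ lie in $(b_i,b_{i-1})$ and retain any strict inequality between $d_i^+$ and $d_i^-$.

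On each slab $\{a_i\le F\le a_{i-1}\}$ we construct $k$ with $Xk\ge0$. It will equal $b_i$ near the bottom, $b_{i-1}$ near the top, and $k_i^\pm$ near $p_i^\pm$. These pieces, extended by zero to $\{F\le0\}$, give the adjustment. Call $\varphi:[a_i,a_{i-1}]\to\mathbb R$ a *step* if it is smooth, nondecreasing, and equal to $b_i$ and $b_{i-1}$ near the respective endpoints.

If the twins are joined, the sign hypothesis provides one step that equals $k_i^\pm$ near $F(p_i^\pm)$ for both signs. Take $k=\varphi(F)$.

Otherwise, let $K_\pm$ consist of the points of the slab whose trajectory tends to $p_i^\pm$ in either time direction. Every sequence of trajectories in the slab has a subsequence converging to a possibly broken trajectory. Since the twins are not joined, a broken trajectory that meets $K_\pm$ lies in $K_\pm$. Hence $K_+$ and $K_-$ are compact and disjoint, and trajectories that start near $K_\pm$ stay near $K_\pm$ while in the slab. All trajectories outside $K_+\cup K_-$ cross the slab.

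Choose a smooth function from the bottom of the slab to $[0,1]$ that is $1$ near $K_+$ and $0$ near $K_-$. Extend it constantly along crossing trajectories, by $1$ on $K_+$, and by $0$ on $K_-$. The extension $\nu$ is constant near $K_\pm$, so it is smooth, and $X\nu=0$. Choose steps $\varphi_\pm$ equal to $k_i^\pm$ near $F(p_i^\pm)$, and take

$$k=\nu\,\varphi_+(F)+(1-\nu)\,\varphi_-(F).\qquad∎$$

*Proof of Theorem 2.* Use the coordinates of Lemma 1 for both pairs, so that $w_\rho=\bar w_\rho$ for small $\rho$.

*Step 1: matching the metrics near the origin.* Pull back the metric in (H) by $\theta\mapsto\rho\theta$ and divide by $\rho^2$. This gives a smooth family of metrics $\gamma_\rho$ on $\mathbb S$ for $0\le\rho<R$.

For small $\rho$, all convex combinations of $\gamma_\rho$ with the round metric are uniformly equivalent to the round metric. In any of them, a trajectory joining $\pm e_i$ must cross a fixed closed annulus around $e_i$ containing no critical point of $w_0$. So $w_\rho$ changes along it by at least a fixed positive amount. Since $\sigma_i^2(\rho)-\sigma_i^2(-\rho)\to0$, no such trajectory exists for small $\rho$.

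We can therefore make both families of metrics round for small $\rho$ while keeping the property in (H). Fix $\varepsilon>0$ such that $w_\rho=\bar w_\rho$ and $\gamma_\rho=\bar\gamma_\rho$ for $\rho\le3\varepsilon$.

*Step 2: a path between the gains.* Let $\chi:[0,R)\to[0,1]$ be smooth, equal to $1$ on $[0,\varepsilon]$ and to $0$ beyond $2\varepsilon$. For $a=(t,\rho)\in[-1,1]\times[0,R)$, put

$$\ell=\rho\big(\chi(\rho)+t^2(1-\chi(\rho))\big),\qquad F_a=\begin{cases}\bar w_\ell-c(\ell),&t\le0,\\ w_\ell-c(\ell),&t\ge0,\end{cases}$$

and use the metric $\bar\gamma_\ell$ or $\gamma_\ell$ accordingly. These families are smooth, because $\ell<3\varepsilon$ near $t=0$. Assign the targets

$$d_i^\pm(a)=\sigma_i^2(\pm\rho)-c(\rho),$$

which do not depend on $t$.

Condition (O) gives the orderings required in Lemma 4. If twins are joined for $F_a$, then (H) shows that $\sigma_i(s)-\sigma_i(-s)$ has constant nonzero sign for $\ell\le s\le\rho$. So every $F_a$ has an adjustment. On the closed set $Z=\{|t|=1\}\cup\{\rho\le\varepsilon\}$ we have $\ell=\rho$, and $F_a$ is its own adjustment.

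*Step 3: a smooth family of adjustments.* Fix $a_0$ and an adjustment $\alpha F_{a_0}+k$. If $a_0\in Z$, take $F_{a_0}$ itself. Choose bump functions $\chi_i^\pm$ with disjoint supports in $\{F_{a_0}>0\}$, each equal to $1$ near its critical point. For $a$ near $a_0$, consider

$$\alpha F_a+k+\sum_{i,\pm}\beta_i^\pm(a)\chi_i^\pm,$$

with coefficients chosen to meet the targets. The $\beta_i^\pm$ are smooth and vanish at $a_0$. If $a_0\in Z$, they vanish on $Z$.

On fixed neighborhoods of the critical points, this function differs from $\alpha F_a$ by a constant. On the rest of $\{F_a\ge0\}$, strict increase along the gradient persists by compactness. So it is an adjustment for all $a$ near $a_0$.

For $a_0\notin Z$, take this parameter neighborhood disjoint from $Z$. By convexity, a partition of unity in $a$ now yields a smooth family of adjustments $G_a$ with $G_a=F_a$ on $Z$.

*Step 4: integration.* We seek a vector field $V_a$ on $\mathbb S$, smooth in $(a,\theta)$, such that

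$$\partial_tG+V_aG=0\tag{10}$$

on a neighborhood of the closed set $\{G\ge0\}$. Near a noncritical point, take $V_a=-(\partial_tG)\nabla G/|\nabla G|^2$.

Near a critical point, nondegeneracy shows that $a$ and the derivatives $\partial G/\partial\theta^j$ form local coordinates. The critical values do not depend on $t$, so $\partial_tG$ vanishes where these derivatives vanish. Hadamard's lemma gives $\partial_tG=-\sum_jV^j\,\partial G/\partial\theta^j$ with smooth $V^j$, which solves (10) locally.

Patch these solutions, together with the zero field on $\{G<0\}$, by a partition of unity. Since $\partial_tG=0$ for $\rho\le\varepsilon$, multiplication by a cutoff in $\rho$ makes $V_a=0$ for $\rho\le\varepsilon/2$ without affecting (10).

Let $\psi_\rho$ be the flow of $V_{(t,\rho)}$ on the compact manifold $\mathbb S$ from $t=-1$ to $t=1$. Along a flow line, $G$ is locally constant wherever $G\ge0$. Each flow line therefore either stays in $\{G<0\}$ or carries a constant value $G\ge0$.

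It follows that $\psi_\rho$ maps $\{\bar w_\rho\ge c(\rho)\}$ onto $\{w_\rho\ge c(\rho)\}$, and that $w_\rho\circ\psi_\rho=\bar w_\rho$ on the former set. The map $\Phi(\rho\theta)=\rho\,\psi_\rho(\theta)$ is the identity near the origin and is the required diffeomorphism. ∎

### 4.2. A sufficient condition on the Hessian

Let $\Sigma=\operatorname{diag}(\sigma_i(0))$, and let $\delta_r$ be the least of the gaps $\sigma_i^2(0)-\sigma_{i+1}^2(0)$ with $i\le\min(r,n-1)$.

**Proposition 1.** *Let Assumption A hold in coordinates with $\mathcal E_c=\frac12|x|^2$ on $B_R$ and $\nabla^2\mathcal E_o(0)=\Sigma^2$. Suppose that*

$$\|\nabla^2\mathcal E_o(x)-\Sigma^2\|_2\le\delta_r/5\qquad\text{for all }x\in B_R.$$

*Then (M), (O) and (H) hold for order $r$, with the constant cut $\frac12(\sigma_r^2(0)+\sigma_{r+1}^2(0))$ if $r<n$. If $r=n$, then (N) also holds.*

*Proof.* Put $\eta=\delta_r/5$, $x=\rho\theta$, $q=\theta^\top\Sigma^2\theta$, and $\Delta(t)=\nabla^2\mathcal E_o(tx)-\Sigma^2$. Taylor's formula gives

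$$|\nabla\mathcal E_o(x)/\rho-\Sigma^2\theta|\le\eta,\qquad |w-q|\le\eta.$$

At a critical point, $\nabla\mathcal E_o=\lambda x$ and so $|(\Sigma^2-\lambda)\theta|\le\eta$. Thus $|\lambda-\sigma_i^2(0)|\le\eta$ for some $i$. Moreover,

$$|w-\lambda|=\Big|\int_0^1(1-2t)\,\theta^\top\Delta(t)\theta\,dt\Big|\le\eta/2.$$

Hence $|w-\sigma_i^2(0)|\le3\eta/2$. The point lies strictly above the cut if $i\le r$ and strictly below it if $i>r$.

Let $i\le r$, and let $\phi$ be the angle between $\theta$ and $e_i$. Since $|\sigma_j^2(0)-\lambda|\ge4\eta$ for $j\ne i$, we have $\sin\phi\le1/4$. For a unit vector $v\perp\theta$, it follows that $|v_i|\le1/4$. The vector $\xi=(\Sigma^2-\sigma_i^2(0))v$ is orthogonal to $e_i$ and has norm at least $5\eta\sqrt{15}/4$. Its projection onto $\theta^\perp$ therefore has norm at least $75\eta/16$. Since $(\nabla^2\mathcal E_o-\lambda)v$ differs from $\xi$ by at most $2\eta$, the Hessian on the shell is nonsingular. This proves (M).

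By continuity, the index $i$ is constant along each curve of critical points. The bound on $w$ then gives (O), and for $r=n$ the bound on $\lambda=\mu_i$ gives (N).

For (H), use the Euclidean metric. By continuity from the origin, one twin has $\phi<\pi/6$ and the other has $\phi>5\pi/6$. On a trajectory joining them we would have $|w-\sigma_i^2(0)|\le3\eta/2$, hence $|q-\sigma_i^2(0)|\le5\eta/2$ and

$$|\nabla_{\mathbb S}w_\rho|\ge2\big(|(\Sigma^2-q)\theta|-\eta\big)\ge\eta(5\sin\phi-2).$$

Integrating over $\pi/6\le\phi\le5\pi/6$, the gain would change by at least $(5\sqrt3-4\pi/3)\eta>4\eta$. But the gains at the twins differ by at most $3\eta$. ∎

In particular, if $\nabla^2\mathcal E_o$ is $L$-Lipschitz in these coordinates, a truncatable chart of order $r$ exists up to radius $\min\{R,\delta_r/(5L)\}$. The gaps among the discarded singular values do not enter this bound.

## 5. Examples

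We show that each obstruction in Theorem 3 occurs without the other.

### 5.1. Resonance in the two-dimensional benchmark

The benchmark system of [4,5], also used in [9, §5.1], has $\mathcal E_c=\frac12|x|^2$. With $\rho=|x|$, its observability energy can be written

$$\mathcal E_o(x)=\frac{4(3x_1+\rho^2x_2)^2+(3x_2-\rho^2x_1)^2}{2(1+\rho^4)}.$$

Its explicit solution goes back to Fujimoto and Scherpen. The radius-dependent rotation

$$z=\frac{(3x_1+\rho^2x_2,\ 3x_2-\rho^2x_1)}{\sqrt{9+\rho^4}}$$

gives the form (8) on all of $\mathbb R^2$, with

$$\sigma_2^2(s)=\frac{9+s^4}{1+s^4},\qquad \sigma_1=2\sigma_2.$$

Thus (M) and (O) hold for $R=\infty$, and (H) is automatic because $n=2$. The expansions $\sigma_1^2=36-32s^4+\cdots$ and $\sigma_2^2=9-8s^4+\cdots$ agree with those computed in [9].

**Proposition 2.** *For this system, the form (3) exists on $B_R$ if and only if $R\le R_*=(3/5)^{1/4}\approx0.880$. No real-analytic map on a larger disc, invertible or not, satisfies (3) to all orders at the origin.*

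*Proof.* Differentiation gives

$$\mu_2(s)=\Big(\frac{3-s^4}{1+s^4}\Big)^2,\qquad \mu_1=4\mu_2.$$

We have $\mu_2\le\mu_2(0)=9$ everywhere. Also, $\mu_1(s)>9$ for $s^4<3/5$, with equality at $s^4=3/5$. So (N) holds exactly for $R\le R_*$, and Theorem 3 gives the first assertion.

An analytic map $\Phi$ satisfying (3) to all orders satisfies it near $0$ and is a local diffeomorphism there. The functions in (3) are then the $\sigma_i$ above, up to order. By analytic continuation, (3) holds on the whole disc. Since the maximum of $\mathcal E_o$ on $S_\rho$ is $\frac12\rho^2\sigma_1^2(\rho)$, we obtain

$$z_1^2\sigma_1^2(z_1)+z_2^2\sigma_2^2(z_2)\le\rho^2\sigma_1^2(\rho)\qquad(|z|=\rho),$$

with equality at $\rho e_1$. For $\rho$ slightly larger than $R_*$, however, $\mu_2(0)-\mu_1(\rho)>0$. By (7), $\rho e_1$ is then a strict local minimum of the left side on the circle, a contradiction. ∎

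The coefficient equations of [9] are solvable at every degree for this example, and the energies are analytic on the whole plane. Nevertheless, no method can produce the form (3) beyond $R_*$. The shell-diagonal form (8) is global.

### 5.2. A handle slide in three dimensions

**Proposition 3.** *There is a smooth system (4) on $\mathbb R^3$ that satisfies Assumption A, (M), (O) and (N) with $r=3$ and $R=\infty$, but has no truncatable chart of order $3$ on $\mathbb R^3$.*

*Proof.* On $\mathbb S$, let

$$F_t=3\theta_1^2+2\theta_2^2+\theta_3^2+\tfrac t{10}\theta_2^3,\qquad 0\le t\le1.$$

By (6) and (7), these are Morse functions whose critical points are the $\pm e_i$. The saddles of $F_1$ are $a=e_2$, with value $2.1$, and $b=-e_2$, with value $1.9$. The descending separatrices of $b$ reach different minima, so $\Gamma=\{F_1=2\}$ is a single circle.

The descending separatrices of $a$ divide $\Gamma$ into two open arcs, each of which flows up to a single maximum. An isotopy of $\Gamma$ can move any two points into one arc. Insert such an isotopy into the flow by changing the metric in a collar just below $\Gamma$, as in [13, Lemma 4.7]. We thereby arrange that both ascending separatrices of $b$ enter the same arc and reach the same maximum.

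No trajectory joins $a$ and $b$, so Lemma 4 gives an adjustment $F_2$ of $F_1$ with critical values $3,3,2,2,1,1$. Define $F_t$ for $1\le t\le2$ by linear interpolation. Each $F_t$ is an adjustment for the interpolated targets, and so is Morse with the same six critical points.

The function $F_2$ increases along both ascending separatrices of $b$. Therefore *all points of $\{F_2>2\}$ near $b$ lie in one connected component of that set.*

Reparametrize the path so that it is smooth on $\mathbb R$ and constant for $t\le0$ and for $t\ge2$. For small $\kappa>0$, put

$$\mathcal E_c=\tfrac12|x|^2,\qquad \mathcal E_o=\tfrac12|x|^2F_{\kappa\log|x|}(x/|x|).$$

The function $\mathcal E_o$ is quadratic on the unit ball, and (M) holds. We have $\sigma_1^2\equiv3$, $\sigma_3^2\equiv1$, $|\sigma_2^2-2|\le0.1$, and $\mu_2=\sigma_2^2+O(\kappa)$. So (O) and (N) hold for small $\kappa$.

For small $\kappa$ we also have $x^\top\nabla\mathcal E_o=|x|^2(F_t+\frac\kappa2\partial_tF_t)>0$ off the origin. The pair thus consists of the energies of (4) with the smooth output

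$$h(x)=\sqrt{2x^\top\nabla\mathcal E_o(x)}\ \frac{\Sigma x}{|\Sigma x|},$$

which equals $\sqrt2\,\Sigma x$ near $0$.

Suppose that a truncatable chart exists, and consider a shell on which the gain is $F_2$. By the proof of Lemma 2, $w\le2$ on the circle $\{z_1=0\}$. Moreover, $w$ increases from $b$ to the two maxima along the two adjacent quarter circles in $\{z_3=0\}$. These lie on opposite sides of $\{z_1=0\}$. Hence two different components of $\{w>2\}$ approach $b$, a contradiction. ∎

The pair defined by the right sides of (3) with these $\sigma_i$ satisfies (M) and is globally diagonal. So the existence of a global realization cannot be decided from (M) and the singular value functions alone.

## 6. Conclusion

Under Assumption A and nondegeneracy on the energy shells, the input-normal/output-diagonal realization exists globally exactly when (N) and (H) hold. Resonance limits this realization even in the standard benchmark. The shell-diagonal realization avoids resonance, exists whenever a truncatable chart does, and requires nondegeneracy only in the dominant region. For odd systems, that nondegeneracy is sufficient.

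These are existence results in the smooth category. They give no input-output error bound, and they do not characterize what happens after a dominant critical point degenerates. A natural next step is to adapt the tensor methods of [9,10] to the form (8) and to continue the transformation in the energy level beyond the range of its Taylor series.
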